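\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\Prb}{\operatorname{\mathbb P}}
\newcommand{\G}{\mathbb G}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Approximate Nash Theorem\\ for Sparse Graphon Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field games on $L^p$ graphons replace a game on a large sparse network by a tractable limiting problem. The theorem of Fabian, Cui and Koeppl that justifies this step says that a limiting equilibrium is almost optimal for almost all agents of the finite game. We give a short, self-contained proof. Each agent is coupled to an independent copy, and her error is maximized over all unilateral deviations before it is averaged over the population. The worst-case errors satisfy a single recursion, which yields both the approximate Nash property and the convergence of the empirical mean field. Only union bounds, variance bounds and Markov's inequality are needed. The argument applies to every integrable graphon, including power law graphons, and for bounded graphons it bounds the average exploitability by a multiple of the cut norm error plus $N^{-1/2}$.
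\end{abstract}

\section{INTRODUCTION}

Epidemics, malware and financial contagion spread through networks whose members act in their own interest. Equilibria of such systems are hard to compute when the population is large. Mean field games (MFGs), due to \citet{huang2006} and \citet{lasry2007}, address the problem by passing to infinitely many agents, and graphon MFGs \citep{caines2021} retain the structure of a dense network in that limit. In each case the limit is useful because its equilibria are approximate equilibria of the finite game.

For finite state and action spaces in discrete time, \citet{cui2022} proved this on dense graphs. \citet{fabian2023}, abbreviated FCK below, stated the corresponding result for sparse graphs that converge to an $L^p$ graphon in the sense of \citet{borgs2019}. That result, their Theorem~3, is our subject. Its proof begins with an induction for bounded test functions (their Theorem~2), based on a five-term decomposition. A second five-term induction treats unbounded test functions concentrated on few agents (their Lemma~2). A third step compares a deviating agent with her limit (their Lemma~3). Parts of these steps, and the passage to rewards, are taken from \citet{cui2022}. The second step is where sparsity matters, and it fails in the generality in which it is stated; see Appendix~\ref{app:examples}.

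We know of no other proof of the theorem, although related models have been studied. \citet{fabian2022,fabian2024} treat colored digraphons and graphexes. \citet{zhou2024} construct approximate equilibria from a representative player, and \citet{amini2026} allow continuous actions on $[0,1]$-valued graphons. \citet{lacker2023} cover integrable kernels in continuous time. Their agents interact only through rewards, so a deviation cannot travel through the network and return to the deviator.

Our proof uses several known ideas. Coupling particles to independent copies is classical \citep{sznitman1991}, and it has been applied to uncontrolled graphon systems by \citet{bayraktar2023} and \citet{crucianelli2024}. From \citet{lacker2023} we take the device of giving each agent a uniformly random label in her own interval, as well as the averaged form of the conclusion. Truncating the graphon is standard in the $L^p$ theory. The step that shortens the proof is to run the coupling on each agent's \emph{worst-case} error over all deviators and all deviations. These errors form one deterministic vector, to which cut norm convergence applies directly.

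In summary, we
(i) prove Theorems~2 and~3 of FCK from one recursion, without importing any result on MFGs or graph limits;
(ii) remove all regularity assumptions on the graphon, so that the approximate Nash property holds for the power law graphon itself;
(iii) obtain a rate for the average exploitability under the original assumptions.

\section{$L^p$ GRAPHONS}

\paragraph{Central Concepts.}
Let $\mathcal I=[0,1]$. By a graphon we mean a symmetric integrable function $W\colon\mathcal I^2\to[0,\infty)$, which includes the nonnegative $L^p$ graphons for every $p\ge1$. An integrable kernel $K$ acts on bounded functions by $(Kg)(\alpha)=\int_{\mathcal I}K(\alpha,\beta)g(\beta)\,\mathrm d\beta$, and we set $\norm{K}_{L_\infty\to L_1}=\sup_{|g|\le1}\norm{Kg}_1$. This norm is equivalent to the cut norm \citep[Lemma~8.11]{lovasz2012}.

Consider graphs $(V_N,E_N)$ with $V_N=\{1,\dots,N\}$ and normalizing constants $\rho_N>0$. Put $I_j=(\frac{j-1}N,\frac jN]$, let $W_N$ equal $\mathbf 1_{\{jk\in E_N\}}$ on $I_j\times I_k$, and let $K_N=W_N/\rho_N$. We identify a vector $v\in\mathbb R^N$ with the function equal to $v^j$ on $I_j$, and write $\avg v=\frac1N\sum_jv^j$ for its average. Then
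\[
(K_Nv)^j=\sum_k a_{jk}v^k,\qquad\text{where}\quad a_{jk}\coloneqq\frac{\mathbf 1_{\{jk\in E_N\}}}{N\rho_N}.
\]

\begin{assumption}\label{ass:W}
There is a graphon $W$ with $\Delta_N\coloneqq\norm{K_N-W}_{L_\infty\to L_1}\to0$.
\end{assumption}

\paragraph{Averaged Estimates.}
For a truncation level $M\ge0$ define
\[
\tau_M\coloneqq\norm{(W-M)_+}_1,\qquad \gamma\coloneqq\Delta_N+\tau_M+M/\sqrt N .
\]
Integrability gives $\tau_M\to0$ as $M\to\infty$. In Theorem~3 of FCK the graphon is bounded, so a reader interested only in that theorem may take $M=\norm W_\infty$ and $\tau_M=0$ throughout.

The next lemma says that a typical agent is hardly affected by a small set of agents, by independent noise, or by any one neighbor.

\begin{lemma}\label{lem:graph}
Let $a_*^j\coloneqq\max_ka_{jk}$. Then
\begin{enumerate}
\item[(a)] $\avg{K_Nv}\le\gamma+M\avg v$ for all $v\in[0,1]^N$;
\item[(b)] $\E\avg{|K_N\xi|}\le\gamma$ if $\xi^1,\dots,\xi^N\in[-1,1]$ are independent and centered;
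\item[(c)] $\avg{a_*}\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|g|\le1$ we have $\norm{K_Ng}_1\le\Delta_N+\tau_M+\norm{(W\wedge M)g}_1$. For $g=v$ the last term is at most $M\avg v$, which gives (a). For each $\alpha$, the variable $((W\wedge M)\xi)(\alpha)$ is a combination of the $\xi^k$ with coefficients in $[0,M/N]$. Its second moment is therefore at most $M^2/N$, which gives (b). If the $\xi^k$ are independent uniform signs, then $a_{jk}=\E[\xi^k(K_N\xi)^j]\le\E|(K_N\xi)^j|$ for every $k$, so (c) follows from (b).
\end{proof}

\section{MODEL}

\paragraph{Finite Agent Model.}
We recall the model of FCK. The state space $\mathcal X$ and the action space $\mathcal U$ are finite, time runs through $\mathcal T=\{0,\dots,T-1\}$, and $\Pi=\mathcal P(\mathcal U)^{\mathcal T\times\mathcal X}$ is the set of policies. Measures on finite sets carry the $\ell^1$ norm $\norm\cdot$. Under a profile $\bsig=(\sigma^1,\dots,\sigma^N)\in\Pi^N$, the initial states are i.i.d.\ with law $\mu_0$, and the agents make the conditionally independent draws
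\[
U^j_t\sim\sigma^j_t(\cdot\mid X^j_t),\qquad X^j_{t+1}\sim P(\cdot\mid X^j_t,U^j_t,G^j_t),\qquad\text{where}\quad G^j_t\coloneqq\sum_ka_{jk}\delta_{X^k_t}.
\]
Agent $i$ receives $J^N_i(\bsig)=\E\sum_{t\in\mathcal T}r(X^i_t,U^i_t,G^i_t)$. Her \emph{exploitability} is $\sup_{\hat\pi\in\Pi}J_i^N(\hat\pi,\bsig^{-i})-J^N_i(\bsig)$, where $(\hat\pi,\bsig^{-i})$ is $\bsig$ with $\sigma^i$ replaced by $\hat\pi$.

\begin{definition}
A profile is an $(\varepsilon,p)$-Markov-Nash equilibrium (MNE) if at least $\lfloor(1-p)N\rfloor$ agents have exploitability at most $\varepsilon$.
\end{definition}

\paragraph{Mean Field Model.}
A policy ensemble $\bpi=(\pi^\alpha)_{\alpha\in\mathcal I}$ is a measurable map from $\mathcal I$ to $\Pi$. It generates the mean field $\bmu=\Psi(\bpi)$ through $\mu^\alpha_0=\mu_0$ and
\[
\G^\alpha_t\coloneqq\int_{\mathcal I}W(\alpha,\beta)\mu^\beta_t\,\mathrm d\beta,\qquad
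\mu^\alpha_{t+1}=\sum_{x,u}\mu^\alpha_t(x)\,\pi^\alpha_t(u\mid x)\,P(\cdot\mid x,u,\G^\alpha_t).
\]
We ignore the null set of labels $\alpha$ for which $W(\alpha,\cdot)$ is not integrable. Let $J^{\bmu}_\alpha(\theta)$ be the expected total reward of a single agent who starts from $\mu_0$, plays $\theta\in\Pi$, and faces the deterministic neighborhoods $(\G^\alpha_t)_{t\in\mathcal T}$.

\begin{definition}
A pair $(\bpi,\bmu)$ is a graphon mean field equilibrium (GMFE) if $\bmu=\Psi(\bpi)$ and $\pi^\alpha$ maximizes $J^{\bmu}_\alpha$ for almost every $\alpha$.
\end{definition}

\begin{assumption}\label{ass:Lip}
The functions $P$ and $r$ are $L$-Lipschitz in their measure argument.
\end{assumption}

After enlarging $L$ we may also assume $|r(x,u,G)|\le L(1+\norm G)$.

\paragraph{Mean Field Approximation.}
For $\sigma,\theta\in\Pi$ let $d(\sigma,\theta)=\sum_t\max_x\norm{\sigma_t(\cdot\mid x)-\theta_t(\cdot\mid x)}$. We say that profiles $\bpi^N=(\pi^{N,1},\dots,\pi^{N,N})$ \emph{discretize} $\bpi$ if
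\[
\kappa_N\coloneqq\sum_j\int_{I_j}d(\pi^{N,j},\pi^\alpha)\,\mathrm d\alpha\to0 .
\]
FCK work with ensembles that are Lipschitz in $\alpha$ and with the profile $\Gamma_N(\bpi)=(\pi^{j/N})_{j\in V_N}$, for which $\kappa_N=O(1/N)$. A merely measurable ensemble is discretized by its averages over the intervals $I_j$.

Let $\mathcal D_N$ be the set of profiles that differ from $\bpi^N$ in at most one coordinate. For bounded measurable $f\colon\mathcal X\times\mathcal I\to\mathbb R$ put
\[
\bmu^N_t(f)=\sum_j\int_{I_j}f(X^j_t,\alpha)\,\mathrm d\alpha,\qquad
\bmu_t(f)=\int_{\mathcal I}\sum_xf(x,\alpha)\mu^\alpha_t(x)\,\mathrm d\alpha .
\]
In both theorems, Assumptions~\ref{ass:W} and~\ref{ass:Lip} hold and $\bpi^N$ discretizes $\bpi$. Implied constants depend only on $T$, $|\mathcal X|$, $|\mathcal U|$, $L$ and $\norm W_\infty$.

\begin{theorem}\label{thm:mu}
Let $\bmu=\Psi(\bpi)$ and $t\in\mathcal T$. Then
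\[
\sup_{\bsig\in\mathcal D_N}\ \sup_{|f|\le1}\ \E\bigl|\bmu^N_t(f)-\bmu_t(f)\bigr|\to0 .
\]
If $W$ is bounded, this quantity is $O(\Delta_N+\kappa_N+N^{-1/2})$.
\end{theorem}

The main result is the approximate Nash property. Its proof does not use Theorem~\ref{thm:mu}.

\begin{theorem}\label{thm:nash}
Let $(\bpi,\bmu)$ be a GMFE, and let $\mathcal E^i$ be the exploitability of agent $i$ under $\bpi^N$. Then $\avg{\mathcal E}\to0$. In particular, for all $\varepsilon,p>0$, the profile $\bpi^N$ is an $(\varepsilon,p)$-MNE for all sufficiently large $N$. If $W$ is bounded, then $\avg{\mathcal E}=O(\Delta_N+\kappa_N+N^{-1/2})$.
\end{theorem}

\paragraph{Relation to the Original Statements.}
Theorem~3 of FCK is the case of Theorem~\ref{thm:nash} in which $\bpi$ is Lipschitz, $\bpi^N=\Gamma_N(\bpi)$, and $W$ is Lipschitz on each of finitely many blocks. In that case we obtain $\avg{\mathcal E}=O(\Delta_N+N^{-1/2})$. Theorem~\ref{thm:nash} also covers the power law graphons $(1-c)^2(\alpha\beta)^{-c}$ with $0<c<1$, which the Lipschitz condition excludes.

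Theorem~\ref{thm:mu} gives Theorem~2 of FCK. Their statement does not list the Lipschitz continuity of $P$, but their proof uses it, and some continuity is necessary (Appendix~\ref{app:examples}). They also assert the rate $O(N^{-1/2})$ when $\Delta_N=O(N^{-1/2})$. That hypothesis forces $W$ to be bounded (Appendix~\ref{app:rate}), so Theorem~\ref{thm:mu} contains this clause as well.

\section{CONCLUSION}

We have derived the approximation theorems for sparse graphon MFGs from one recursion for worst-case errors. The same argument removes the regularity of the graphon and gives a rate when the graphon is bounded. Existence of equilibria and convergence of learning algorithms are separate questions that we have not addressed. Our constants can grow exponentially in $T$, and it would be interesting to find conditions under which the error per time step stays small for all horizons.

\appendix

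\section*{SUPPLEMENTARY MATERIAL}

Together with Lemma~\ref{lem:graph}, Appendices~\ref{app:overview} and~\ref{app:key} form the complete proof of Theorem~\ref{thm:nash}. Appendix~\ref{app:mu} proves Theorem~\ref{thm:mu}. The last two appendices only support the comparison with FCK.

\section{OVERVIEW}\label{app:overview}

\paragraph{The Coupling.}
Order the set $\mathcal X\times\mathcal U$ and let $m$ be its size. For a distribution $\nu$ on this set, let $F(\nu,\cdot)$ be its quantile function, so that $F(\nu,\omega)\sim\nu$ when $\omega$ is uniform on $[0,1]$. The samples $F(\nu,\omega)$ and $F(\nu',\omega)$ can differ only if $\omega$ lies between a partial sum of $\nu$ and the corresponding partial sum of $\nu'$. Hence
\begin{equation}\label{eq:quantile}
\Prb\bigl(F(\nu,\omega)\ne F(\nu',\omega)\bigr)\le m\norm{\nu-\nu'} .
\end{equation}

Take seeds $\omega^j_t$ uniform on $[0,1]$ and labels $A_j$ uniform on $I_j$, all independent. For $\nu\in\mathcal P(\mathcal X)$, write $\nu\otimes\sigma_t$ for the distribution $(x,u)\mapsto\nu(x)\sigma_t(u\mid x)$. We realize the pairs $Z^j_t=(X^j_t,U^j_t)$ of the finite game under $\bsig$ as
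\[
Z^j_0=F(\mu_0\otimes\sigma^j_0,\ \omega^j_0),\qquad
Z^j_{t+1}=F\bigl(P(\cdot\mid Z^j_t,G^j_t)\otimes\sigma^j_{t+1},\ \omega^j_{t+1}\bigr).
\]
Let $\theta$ be a policy, possibly depending on $A_j$. The \emph{copy} $Y^j_t[\theta]$ is defined by the same recursion and the same seeds, with $\theta$ in place of $\sigma^j$ and $\G^{A_j}_t$ in place of $G^j_t$. Given $A_j$, it is the mean field agent with label $A_j$ who plays $\theta$.

\paragraph{Worst-Case Errors.}
Define the deterministic numbers
\[
e^j_t\coloneqq\sup_{\bsig\in\mathcal D_N}\E\norm{G^j_t-\G^{A_j}_t},\qquad
q^j_t\coloneqq\min\Bigl\{1,\ m\E d(\pi^{N,j},\pi^{A_j})+mL\sum_{s<t}e^j_s\Bigr\}.
\]
They are finite, since $\norm{G^j_t}\le1/\rho_N$ and $W$ is integrable. The supremum includes deviations by agents other than $j$. We claim that for every $\bsig\in\mathcal D_N$,
\begin{equation}\label{eq:couple}
\Prb\bigl(Z^j_t\ne Y^j_t[\theta]\bigr)\le q^j_t
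\qquad\text{if }\ \theta=\sigma^j\ \text{ or }\ (\sigma^j,\theta)=(\pi^{N,j},\pi^{A_j}).
\end{equation}
To see this, condition on the labels and on all seeds before time $s$. If the agent and her copy have agreed so far, the two distributions sampled at time $s$ are at distance at most
\[
\max_x\norm{\sigma^j_s(\cdot\mid x)-\theta_s(\cdot\mid x)}+L\norm{G^j_{s-1}-\G^{A_j}_{s-1}},
\]
where the second term is absent for $s=0$. By \eqref{eq:quantile}, the first disagreement occurs at time $s$ with probability at most $m$ times the expectation of this expression. Summing over $s\le t$ gives \eqref{eq:couple}.

Both theorems follow from the next lemma, which is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
Suppose that Assumptions~\ref{ass:W} and~\ref{ass:Lip} hold, $\bmu=\Psi(\bpi)$, and $\bpi^N$ discretizes $\bpi$. Then $\avg{e_t}\to0$ and $\avg{q_t}\to0$ for every $t\in\mathcal T$. If $W$ is bounded, both are $O(\Delta_N+\kappa_N+N^{-1/2})$.
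\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Let $w(\alpha)=\int_{\mathcal I}(W(\alpha,\beta)-M)_+\,\mathrm d\beta$, so that $\norm{\G^\alpha_t}\le M+w(\alpha)$ and $\int_{\mathcal I} w=\tau_M$. Changing first the neighborhood and then the state-action pair gives
\[
\bigl|r(Z^i_t,G^i_t)-r(Y^i_t[\theta],\G^{A_i}_t)\bigr|
\le L\norm{G^i_t-\G^{A_i}_t}+2L\bigl(1+M+w(A_i)\bigr)\mathbf 1_{\{Z^i_t\ne Y^i_t[\theta]\}} .
\]
In either case of \eqref{eq:couple}, with $j=i$, it follows that
\[
\bigl|J^N_i(\bsig)-\E J^{\bmu}_{A_i}(\theta)\bigr|\le\eta^i\coloneqq L\sum_{t\in\mathcal T}\bigl(e^i_t+2(1+M)q^i_t+2\E w(A_i)\bigr).
\]
For any $\hat\pi\in\Pi$, we use the first case, then the optimality of $\pi^{A_i}$, and then the second case:
\[
J^N_i(\hat\pi,\bpi^{N,-i})-\eta^i\ \le\ \E J^{\bmu}_{A_i}(\hat\pi)\ \le\ \E J^{\bmu}_{A_i}(\pi^{A_i})\ \le\ J^N_i(\bpi^N)+\eta^i .
\]
Thus $0\le\mathcal E^i\le2\eta^i$, and
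\[
\avg{\mathcal E}\le2L\sum_{t\in\mathcal T}\bigl(\avg{e_t}+2(1+M)\avg{q_t}+2\tau_M\bigr).
\]
Lemma~\ref{lem:key} gives $\limsup_N\avg{\mathcal E}\le4LT\tau_M$ for every $M$, so $\avg{\mathcal E}\to0$. For bounded $W$, the choice $M=\norm W_\infty$ gives the rate. Finally, at most $N\avg{\mathcal E}/\varepsilon$ agents have $\mathcal E^i>\varepsilon$, and this number is below $pN$ for all large $N$.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:mu}}\label{app:mu}

Here and in Appendix~\ref{app:key}, $\tilde X^j_t$ denotes the state component of $Y^j_t[\pi^{A_j}]$. The pairs $(\tilde X^j_t,A_j)$ are independent over $j$ and do not depend on $\bsig$. Since $\bmu=\Psi(\bpi)$, the conditional law of $\tilde X^j_t$ given $A_j$ is $\mu^{A_j}_t$.

\begin{proof}
Let $\bsig\in\mathcal D_N$ and $|f|\le1$. Put $S=\frac1N\sum_jf(X^j_t,A_j)$ and $\tilde S=\frac1N\sum_jf(\tilde X^j_t,A_j)$. The finite game does not use the labels, so $\bmu^N_t(f)$ is the conditional expectation of $S$ given the seeds. The variable $\tilde S$ has mean $\bmu_t(f)$ and variance at most $1/N$. By Jensen's inequality, and by \eqref{eq:couple} for every agent except the deviator,
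\[
\E\bigl|\bmu^N_t(f)-\bmu_t(f)\bigr|\le\E|S-\tilde S|+\E|\tilde S-\bmu_t(f)|\le2\avg{q_t}+\frac2N+\frac1{\sqrt N}.
\]
Now apply Lemma~\ref{lem:key}.
\end{proof}

\section{PROOF OF LEMMA~\ref{lem:key}}\label{app:key}

\begin{proof}
Let $H^j_t=\sum_ka_{jk}\delta_{\tilde X^k_t}$ be the neighborhood of $j$ formed from the independent copies, and let $b^j_t=\E\norm{H^j_t-\G^{A_j}_t}$. For $x\in\mathcal X$ put $g_x(\beta)=\mu^\beta_t(x)$ and $\xi^k_x=\mathbf 1_{\{\tilde X^k_t=x\}}-N\int_{I_k}g_x$. The variables $\xi^k_x\in[-1,1]$ are centered and independent over $k$, and
\[
H^j_t(x)-\G^{A_j}_t(x)=(K_N\xi_x)^j+\bigl((K_N-W)g_x\bigr)(A_j).
\]
Lemma~\ref{lem:graph}(b) and the definition of $\Delta_N$ therefore give $\avg{b_t}\le|\mathcal X|(\gamma+\Delta_N)\le2|\mathcal X|\gamma$.

Now let $\bsig\in\mathcal D_N$. We have $\norm{G^j_t-H^j_t}\le2\sum_ka_{jk}\mathbf 1_{\{X^k_t\ne\tilde X^k_t\}}$. The deviator, if there is one, contributes at most $2a^j_*$. For every other $k$, the indicator has expectation at most $q^k_t$ by \eqref{eq:couple}. Neither these bounds nor $b^j_t$ depend on $\bsig$, so we may take the supremum separately for each $j$:
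\begin{equation}\label{eq:recursion}
e^j_t\le b^j_t+2a^j_*+2(K_Nq_t)^j .
\end{equation}
Average over $j$ and apply Lemma~\ref{lem:graph}(c) and (a). Together with the definition of $q_t$, this yields
\[
\avg{e_t}\le(2|\mathcal X|+4)\gamma+2M\avg{q_t},\qquad
\avg{q_t}\le m\kappa_N+mL\sum_{s<t}\avg{e_s}.
\]

Suppose that $\avg{e_s}\to0$ for all $s<t$, which is vacuous for $t=0$. The second inequality gives $\avg{q_t}\to0$. The first then gives $\limsup_N\avg{e_t}\le(2|\mathcal X|+4)\tau_M$ for every $M$, so $\avg{e_t}\to0$. If $W$ is bounded, take $M=\norm W_\infty$. Then $\gamma=\Delta_N+M/\sqrt N$, and the same induction gives the rate.
\end{proof}

\section{GRAPHON CONVERGENCE AT RATE $N^{-1/2}$}\label{app:rate}

This section shows that the rate clause in Theorem~2 of FCK concerns only bounded graphons.

\begin{lemma}
If $\Delta_N=O(N^{-1/2})$, then $W$ is essentially bounded.
\end{lemma}

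\begin{proof}
If $\rho_N\ge c>0$ along a subsequence, then $K_N\le1/c$ along it. The average of $W$ over every rectangle is then at most $1/c$, so $W\le1/c$ almost everywhere. We may therefore assume $\rho_N\to0$, and we show that $W=0$.

Let $\overline W_N$ be obtained by averaging $W$ over each square $I_j\times I_k$, so that $\overline W_N\to W$ in $L^1$. Put $D_N=K_N-\overline W_N$ and $h_N(\alpha)=\norm{D_N(\alpha,\cdot)}_2$. Averaging over the intervals $I_j$ is a contraction on $L^1$ and on $L^\infty$, so $\norm{D_N}_{L_\infty\to L_1}\le\Delta_N$. Khintchine's inequality states that $\E|\sum_kc_k\xi^k|\ge(\frac12\sum_kc_k^2)^{1/2}$ for real $c_k$ and independent uniform signs $\xi^k$ \citep{szarek1976}. Applied to each row of $D_N$, it gives
\[
\norm{h_N}_1\le\sqrt{2N}\,\E\norm{D_N\xi}_1\le\sqrt{2N}\,\Delta_N=O(1).
\]

Let $k_N=K_N1$, which converges to $W1$ in $L^1$, and let $u_N(\alpha)=\int_{\mathcal I}W_N(\alpha,\beta)\overline W_N(\alpha,\beta)\,\mathrm d\beta$. Since $W_N$ takes values in $\{0,1\}$, we have $K_N=W_ND_N+W_N\overline W_N$ pointwise. The Cauchy--Schwarz inequality in $\beta$ gives $k_N\le h_N\sqrt{\rho_Nk_N}+u_N$, and hence
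\[
k_N\le\rho_Nh_N^2+2u_N .
\]
Here $\sqrt{\rho_N}\,h_N\to0$ in $L^1$. Also $u_N\to0$ in $L^1$, because $\overline W_N\to W$ in $L^1$ and $W_N$ is the indicator of a set of measure $\rho_N\norm{k_N}_1\to0$. Thus $k_N\to0$ in measure, so $W1=0$ and $W=0$ almost everywhere.
\end{proof}

\section{EXAMPLE DETAILS}\label{app:examples}

In both examples $\mathcal X=\{0,1\}$, there is one action, $T=2$, $\rho_N=1$ and $W\equiv1$.

\paragraph{Small Sets of Agents.}
Let $c_N\to0$ with $Nc_N\to\infty$. Lemma~2 of FCK asserts that $\E|\bmu^N_t(f_N)-\bmu_t(f_N)|\to0$ whenever $f_N=O(1/c_N)$ is supported on the intervals of $O(Nc_N)$ agents. Cut norm convergence does not control a prescribed set of this size. Let the first $n=\lceil\sqrt N\rceil$ vertices be isolated and let the others form a clique, so that Assumption~\ref{ass:W} holds. Take
\[
P(1\mid x,u,G)=\min\{1,\norm G\},\qquad c_N=n/N,\qquad f_N(x,\alpha)=c_N^{-1}\mathbf 1_{\{x=1,\ 0<\alpha\le c_N\}} .
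\]
The isolated agents move to state $0$, while every mean field agent moves to state $1$. Hence $\bmu^N_1(f_N)=0$ and $\bmu_1(f_N)=1$. Our proof avoids this obstacle because \eqref{eq:recursion} is used only after averaging over $j$.

\paragraph{Continuity of the Transition Kernel.}
On the complete graph take $P(1\mid x,u,G)=\mathbf 1_{\{\norm G\ge1\}}$. Since $\norm{G^j_0}=1-1/N$ and $\norm{\G^\alpha_0}=1$, every finite agent moves to state $0$ and every mean field agent moves to state $1$. So Theorem~\ref{thm:mu} cannot hold without some continuity of $P$.

\end{document}
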